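# A Converse to the Lifting of Deterministic Convergence Rates for Linear Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for inverse problems with stochastic noise are often obtained by lifting: the noise is confined to a set of high probability, and a deterministic worst-case estimate is applied on that set. We determine how much this procedure loses. The operator is any bounded linear map from a separable Banach space into a separable Hilbert space, and the source set is any compact, convex and symmetric set. If the noise law is known only through bounds on even convex moments, such as a covariance bound or a sub-Gaussian bound, the best lifted estimate is within a factor 4 of the minimax error in the Ky Fan metric. For Gaussian white noise of level $\sigma$, the loss is at most of order $\log(1/\sigma)$, and at most of order $\sqrt{\log(1/\sigma)}$ if the error is measured in a Hilbert norm. Examples show that both orders are attained along sequences of noise levels, and that the symmetry of the source set cannot be dropped.

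## 1 Introduction

Let $A$ be a bounded linear operator from a Banach space $\mathcal X$ into a Hilbert space $\mathcal Y$. We want to recover an element $x$ of a given source set $M\subset\mathcal X$ from data

$$y^\sigma=Ax+\sigma\xi ,\tag{1}$$

where $\sigma>0$ is the noise level. In the deterministic theory, $\xi$ is an arbitrary element of a ball, and the best possible error is governed by a modulus of continuity [6]. In the stochastic theory, $\xi$ is random, and the benchmark is the minimax error.

Gerth and Ramlau [8], building on Hofinger [9], connected the two theories for Tikhonov regularization with Besov penalties. They apply the deterministic estimate on the event that the noise is small, and they balance it against the probability of the complement by means of the Ky Fan metric. This *lifting* was developed into a general technique in [7]. In [8] the noise is confined to a Euclidean ball, of radius about $\sigma\sqrt m$ for $m$ measurements, so the bound deteriorates as $m$ grows. Other noise sets can do better. This raises the question whether a suitable noise set always gives the optimal stochastic rate, or whether some stochastic rates are out of reach of the deterministic theory.

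Positive answers are known in special situations. Donoho [4] showed that the minimax error for a single linear functional is comparable to a deterministic modulus of continuity. For wavelet denoising over Besov balls, a cube is a nearly optimal noise set [5]. For Besov balls and finitely smoothing operators, optimal or nearly optimal rates follow by measuring white noise in a Besov norm of negative order [10, 17]. The closest general result is due to Juditsky and Nemirovski [11]. They prove that polyhedral noise sets are optimal up to logarithmic factors when the source set and the dual unit ball of the error norm are described by quadratic constraints (ellitopes and spectratopes). For general convex sets, Neykov [14] characterized the minimax error by local entropy when $A$ is the identity and the error is Euclidean. We know of no earlier comparison with a deterministic modulus that covers arbitrary operators and error norms.

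We answer the question for every operator, every error norm and every compact, convex and symmetric $M$. Let $e_{\rm sto}$ be the minimax Ky Fan error and $e_{\rm lift}$ the best bound that lifting can give. If the noise ranges over a class defined by even convex moment bounds, then

$$e_{\rm sto}\le e_{\rm lift}\le 4\,e_{\rm sto}.$$

If the noise is known to be Gaussian white noise, then for small $\sigma$

$$e_{\rm sto}\le e_{\rm lift}\le C\,\big(\log(1/\sigma)\big)^{1/q}\,e_{\rm sto},$$

with $q=1$ in every Banach space and $q=2$ in Hilbert spaces. Neither logarithmic factor can be reduced in general. The upper bounds are realized, up to a constant, by Tikhonov regularization with a suitable convex data term.

Section 2 specifies the model and the noise classes. The two errors are defined in Section 3, and Section 4 contains a duality between noise sets and random solutions. Moment classes are treated in Section 5 and Gaussian white noise in Section 6. The examples in Section 7 show that the logarithmic factors and the symmetry assumption are needed.

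## 2 Statement of the problem

Let $\mathcal X$ be a real separable Banach space. After choosing an orthonormal basis, $\mathcal Y$ is the space of square summable sequences of length $m\in\mathbb N\cup\{\infty\}$. Noise and data take values in $\mathbb R^m$, equipped with the product topology. A *method* is a Borel map $R:\mathbb R^m\to\mathcal X$.

Unless stated otherwise, $A\in\mathcal L(\mathcal X,\mathcal Y)$ is arbitrary and

$$M\subset\mathcal X\ \text{ is nonempty, compact and convex, with } M=-M. \tag{2}$$

The usual example is a ball in a compactly embedded Sobolev or Besov space. We put $\Delta=\sup_{x\in M}\|Ax\|$.

What is known about the noise is expressed by a class $\mathcal P$ of possible laws of $\xi$. The class $\mathcal P_G$ consists of Gaussian white noise alone, for which the $\xi_i$ are independent and standard normal. Partial knowledge is modelled as follows.

**Definition 2.1.** *Let $\mathcal F$ be a nonempty family of even, convex and lower semicontinuous functions $f:\mathbb R^m\to[0,\infty]$ which vanish at $0$ and are finite and continuous on $\mathcal Y$. The moment class $\mathcal P(\mathcal F)$ consists of all laws with $\mathbb Ef(\xi)\le1$ for every $f\in\mathcal F$.*

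The choice $\mathcal F=\{\|\cdot\|_{\mathcal Y}\}$ bounds the expected norm of the noise. In the next two examples, $u\neq0$ ranges over the finitely supported sequences. The functions $\langle u,z\rangle^2/\|u\|^2$ give the class $\mathcal P_C$. Its centred members have covariance at most the identity, as in [1]. The functions

$$f_u(z)=\frac{\cosh\langle u,z\rangle-1}{e^{\|u\|^2/2}-1}\tag{3}$$

give the *sub-Gaussian class* $\mathcal P_S$, in which $\mathbb E\cosh\langle u,\xi\rangle\le e^{\|u\|^2/2}$. The coordinates of $\xi$ need not be independent, and $\mathcal P_G\subset\mathcal P_S\subset\mathcal P_C$.

## 3 The Ky Fan metric and lifted error bounds

The Ky Fan distance of two $\mathcal X$-valued random variables is

$$\rho_K(X_1,X_2)=\inf\{\varepsilon>0:\ \mathbb P(\|X_1-X_2\|>\varepsilon)\le\varepsilon\}.$$

It is convenient to keep accuracy and failure probability apart at first.

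**Definition 3.1.** *Fix $\sigma$ and $\mathcal P$. A pair $(\rho,\eta)$ is attainable if there is a method $R$ such that*

$$\mathbb P\big(\|R(Ax+\sigma\xi)-x\|>\rho\big)\le\eta$$

*for all $x\in M$ and all laws in $\mathcal P$. It is liftable if there are a method $R$ and a Borel set $N\subset\mathbb R^m$ such that $\mathbb P(\xi\notin N)\le\eta$ for all laws in $\mathcal P$ and*

$$\|R(Ax+\sigma z)-x\|\le\rho\qquad\text{for all }x\in M,\ z\in N.\tag{4}$$

*We denote by $e_{\rm sto}(\mathcal P,\sigma)$ and $e_{\rm lift}(\mathcal P,\sigma)$ the infimum of all $\varepsilon$ for which $(\varepsilon,\varepsilon)$ is attainable and liftable, respectively.*

Thus $e_{\rm sto}$ is the minimax value of $\rho_K(R(y^\sigma),x)$, and $e_{\rm sto}\le e_{\rm lift}\le1$. Estimate (4) is purely deterministic. The set $N$ may depend on the problem but not on $x$, so a lifted bound remains true if the solution is random and depends on the noise.

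Our lower bounds for $e_{\rm lift}$ allow arbitrary Borel sets. For the upper bounds we only need *noise sets*, by which we mean nonempty closed, convex and symmetric sets $N\subset\mathbb R^m$. The associated modulus of continuity is

$$\omega_N(\sigma)=\sup\{\|x\|:\ x\in M,\ Ax\in\sigma N\}.\tag{5}$$

For the unit ball of $\mathcal Y$ this is the classical modulus, which we call $\omega_{\mathcal Y}$. Each $\omega_N$ is nondecreasing, and scaling $x$ gives

$$\omega_N(t\sigma)\le t\,\omega_N(\sigma),\qquad t\ge1.\tag{6}$$

We write $|\cdot|_N$ and $|\cdot|_M$ for the Minkowski functionals of $N$ and $M$. The next lemma is the standard lifting argument.

**Lemma 3.2.** *Let $N$ be a noise set with $\mathbb P(\xi\notin N)\le\eta$ for all laws in $\mathcal P$. Then $(2\omega_N(\sigma),\eta)$ is liftable. Moreover, if $x\in M$, $\xi\in N$ and $p\ge1$, every minimizer $\hat x$ of the Tikhonov functional*

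$$h\mapsto |Ah-y^\sigma|_N^2+\sigma^2|h|_M^p\tag{7}$$

*satisfies $\|\hat x-x\|\le3\omega_N(\sigma)$.*

*Proof.* The correspondence $y\mapsto\{h\in M: y-Ah\in\sigma N\}$ has a closed graph, and $M$ is compact. Hence it has a Borel selection $R$ on its closed domain [12]. Put $R=0$ elsewhere. If $y=Ax+\sigma z$ with $x\in M$ and $z\in N$, then $h=(R(y)-x)/2$ lies in $M$ and satisfies $Ah\in\sigma N$. This gives (4) with $\rho=2\omega_N(\sigma)$.

The value of (7) at $x$ is at most $2\sigma^2$. Therefore $|\hat x-x|_M\le3$ and $|A(\hat x-x)|_N\le3\sigma$, and $(\hat x-x)/3$ is admissible in (5). □

## 4 Noise sets and random variables

We show that the only obstruction to a good noise set is a large random solution whose image satisfies the same kind of moment bounds as the noise. A duality of this type, between convex sets of large Gaussian measure and sub-Gaussian laws, was used in discrepancy theory by Dadush, Garg, Lovett and Nikolov [3].

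**Lemma 4.1.** *Let $S\subset\mathcal X$ be compact and symmetric, let $\mathcal H$ be a nonempty family of even continuous functions on $S$, and let $t\in\mathbb R$. Either some finite convex combination of members of $\mathcal H$ exceeds $t$ everywhere on $S$, or there is a symmetric $S$-valued random variable $X$ with $\mathbb Eh(X)\le t$ for all $h\in\mathcal H$.*

*Proof.* Suppose that the first alternative fails. Then $S\ne\emptyset$, and the convex hull of $\mathcal H$ is disjoint from the open convex set $U=\{g\in C(S):\min g>t\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\nu$ with

$$\int h\,d\nu\le\int g\,d\nu\qquad\text{for all }h\in\mathcal H,\ g\in U.$$

Adding a nonnegative function to an element of $U$ does not leave $U$, so $\nu$ is positive. Normalize it to a probability measure. The infimum of the right-hand side is then $t$. Since all $h$ are even, we may replace $\nu$ by its symmetrization. □

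**Corollary 4.2.** *Let $\mathcal P(\mathcal F)$ be a moment class, $V>0$ and $0<\theta\le1$. At least one of the following statements holds.*

*(i) There is a finite convex combination $F$ of members of $\mathcal F$ such that the noise set $N=\{F\le1/\theta\}$ satisfies $\omega_N(\sigma)\le V$, and $\mathbb P(\xi\notin N)\le\theta$ for all laws in $\mathcal P(\mathcal F)$.*

*(ii) There is a symmetric $M$-valued random variable $X$ with $\|X\|\ge V$ and $\mathbb Ef(AX/\sigma)\le1/\theta$ for all $f\in\mathcal F$.*

*Proof.* Apply Lemma 4.1 to $S=\{x\in M:\|x\|\ge V\}$, the functions $x\mapsto f(Ax/\sigma)$ and $t=1/\theta$. The second alternative is (ii). In the first, $Ax\notin\sigma N$ for all $x\in S$, so $\omega_N(\sigma)\le V$. The probability bound follows from $\mathbb EF(\xi)\le1$ and Markov's inequality. □

## 5 Optimality of lifting under moment conditions

In case (ii), the noise can imitate the image of a second solution. This device is familiar from the theory of arbitrarily varying channels [2].

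**Theorem 5.1.** *Assume (2), and let $\mathcal P=\mathcal P(\mathcal F)$ be a moment class. If $(\rho,\eta)$ is attainable, then statement (i) of Corollary 4.2 holds for all $V>2\rho$ and $4\eta<\theta\le1$. In particular, for every $\sigma>0$,*

$$e_{\rm sto}(\mathcal P,\sigma)\le e_{\rm lift}(\mathcal P,\sigma)\le4\,e_{\rm sto}(\mathcal P,\sigma).\tag{8}$$

*Proof.* Let $R$ attain $(\rho,\eta)$, and suppose that (ii) holds. Let $X'$ be an independent copy of $X$, and let $\beta$ be an independent Bernoulli variable with mean $\theta$. Put

$$\xi=\beta AX'/\sigma.$$

Since $f(0)=0$, we have $\mathbb Ef(\xi)=\theta\,\mathbb Ef(AX'/\sigma)\le1$. So the law of $\xi$ belongs to $\mathcal P$. Take $X$, which is independent of $\xi$, as the true solution.

If $\beta=1$, the method returns $Q=R(AX+AX')$, which is symmetric in $X$ and $X'$. Since $V>2\rho$,

$$\eta\ \ge\ \theta\,\mathbb P(\|Q-X\|>\rho)\ =\ \frac\theta2\Big(\mathbb P(\|Q-X\|>\rho)+\mathbb P(\|Q-X'\|>\rho)\Big)\ \ge\ \frac\theta2\,\mathbb P(\|X-X'\|\ge V).$$

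We have $\|X-X'\|+\|X+X'\|\ge2\|X\|\ge2V$, and the two terms on the left have the same law. Thus $\mathbb P(\|X-X'\|\ge V)\ge1/2$. This gives $\eta\ge\theta/4$, a contradiction. Hence (i) holds.

Inequality (8) is trivial if $e_{\rm sto}\ge1/4$. Otherwise let $e_{\rm sto}<\varepsilon\le1/4$ and take $V=2\varepsilon$, $\theta=4\varepsilon$. By Lemma 3.2 the pair $(4\varepsilon,4\varepsilon)$ is liftable. □

**Remark 5.2.** For $\mathcal P_C$ we have $F(z)=\|Wz\|^2$, where $W$ has finite rank and Hilbert–Schmidt norm one. Then (7) is Tikhonov regularization with a weighted quadratic data term. The theorem remains true if $\mathcal P_C$ is restricted to centred noise whose covariance equals the identity. Indeed, the noise in the proof is centred, and we can add an independent Gaussian vector with the missing covariance without affecting the symmetry between $X$ and $X'$.

In [8] the solution is random as well, and a moment bound for the prior confines it to a Besov ball. This version of lifting also has a converse, which we state for a discretized unknown.

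**Corollary 5.3.** *Let $\mathcal X$ be finite dimensional, and let $\mathcal G$ be a nonempty family of even convex functions $g:\mathcal X\to[0,\infty)$ with $g(0)=0$. Call an independent pair $(x,\xi)$ admissible if $\mathbb Eg(x)\le1$ for all $g\in\mathcal G$ and the law of $\xi$ lies in $\mathcal P(\mathcal F)$. Suppose that some method satisfies*

$$\sup_{(x,\xi)\ \rm admissible}\rho_K\big(R(Ax+\sigma\xi),x\big)<\varepsilon\le\tfrac14.$$

*Then there are a closed, convex and symmetric set $M$ and a noise set $N$ such that the modulus (5) is at most $2\varepsilon$, and $\mathbb P(x\notin M)\le4\varepsilon$ and $\mathbb P(\xi\notin N)\le4\varepsilon$ for all admissible pairs.*

*Proof.* Put $\theta=4\varepsilon$. Apply Lemma 4.1 with $t=1/\theta$ to the sphere $S$ of radius $2\varepsilon$ and the family of all $g$ and all $f(A\,\cdot/\sigma)$.

In the second alternative, let $\beta$ be an independent Bernoulli variable with mean $\theta$, and let $(\beta',X')$ be an independent copy of $(\beta,X)$. The pair $x=\beta X$, $\xi=\beta'AX'/\sigma$ is admissible. As above, the error is at least $\varepsilon$ with probability at least

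$$\tfrac12\,\mathbb P(\|\beta X-\beta'X'\|\ge2\varepsilon)\ge\theta/4=\varepsilon,$$

contrary to the assumption.

Hence $aG+(1-a)F(A\,\cdot/\sigma)>1/\theta$ on $S$ for some $a\in[0,1]$ and convex combinations $G$ of $\mathcal G$ and $F$ of $\mathcal F$. Put $M=\{G\le1/\theta\}$ and $N=\{F\le1/\theta\}$. The convex set $\{x\in M:Ax\in\sigma N\}$ contains $0$ and misses $S$, which bounds the modulus. Markov's inequality bounds the probabilities. □

## 6 Convergence rates for Gaussian white noise

If the noise is known to be Gaussian, it can no longer imitate a solution. We exclude case (ii) in a different way. We observe the random solution in fresh noise and replace it by its conditional mean. This moves it by no more than a constant times the minimax error, but it contracts its image under $A$. After logarithmically many steps the classical modulus applies.

Let $r(\sigma)$ be the infimum of all $\rho$ for which $(\rho,1/4)$ is attainable for $\mathcal P_G$. Replacing a method $R$ by $tR(\cdot/t)$ shows that

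$$r(t\sigma)\le t\,r(\sigma),\qquad t\ge1.\tag{9}$$

### 6.1 Auxiliary results

The first lemma is the usual two-point bound.

**Lemma 6.1.** *If $(\rho,\eta)$ is attainable for $\mathcal P_G$ and $0<\eta\le1/4$, then $\omega_{\mathcal Y}\big(\sigma\sqrt{\log(1/\eta)}\big)\le3\rho$.*

*Proof.* Put $\lambda=\log(1/\eta)\ge\log4$. Let $x\in M$ with $\|x\|>\rho$, and put $s=\|Ax\|/\sigma$. The method yields a test between $x$ and $-x$ with both error probabilities at most $\eta$. By the Neyman–Pearson lemma and Jensen's inequality,

$$\eta\ge\mathbb P(\xi_1>s)=\tfrac12e^{-s^2/2}\,\mathbb Ee^{-s|\xi_1|}\ge\tfrac12e^{-s-s^2/2}.$$

Since $\log2+\sqrt\lambda/3+\lambda/18<\lambda$, this forces $s>\sqrt\lambda/3$. So $\omega_{\mathcal Y}(\sigma\sqrt\lambda/3)\le\rho$, and (6) gives the claim. □

In the next two lemmas $\sigma=1$. The random variable $X$ takes values in $M$, $\xi$ is an independent Gaussian white noise, and

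$$Y=\tfrac12AX+\xi,\qquad \hat X=\mathbb E[X\mid Y].\tag{10}$$

Since $M$ is closed and convex, $\hat X$ takes values in $M$.

**Lemma 6.2.** *We have $\big(\mathbb E\|X-\hat X\|^2\big)^{1/2}\le17\,r(1)$.*

*Proof.* We use the majority argument of [13]. Let $R$ attain $(\rho,1/4)$ with $\rho>0$, and fix $n\ge1$. Choose an orthogonal $n\times n$ matrix $O$ whose first column has all entries $n^{-1/2}$, and further independent Gaussian white noises $\zeta_2,\dots,\zeta_n$. Given $X$, the vectors

$$Y^{(i)}=O_{i1}Y+\sum_{j\ge2}O_{ij}\zeta_j,\qquad i=1,\dots,n,$$

are independent observations of $X/(2\sqrt n)\in M$ in model (1). Put $Q_i=2\sqrt n\,R(Y^{(i)})$. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$ more than half of the $Q_i$ lie within $2\sqrt n\rho$ of $X$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$, with $(X,X',Y)$ independent of the $\zeta_j$. The triples $(X',Y,\zeta)$ and $(X,Y,\zeta)$ have the same law, so the same statement holds for $X'$. Two majorities have a common member. Hence

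$$\mathbb P\big(\|X-X'\|>4\sqrt n\rho\big)\le2e^{-n/8}\qquad\text{for all }n\ge1.$$

By Jensen's inequality,

$$\mathbb E\|X-\hat X\|^2\le\mathbb E\|X-X'\|^2\le16\rho^2\Big(1+2\sum_{n\ge1}e^{-n/8}\Big)\le(17\rho)^2.$$

Let $\rho$ decrease to $r(1)$. □

The following contraction is a form of the bound on selection bias by mutual information due to Russo and Zou [16].

**Lemma 6.3.** *Let $\lambda\ge0$ and suppose that*

$$\mathbb E\,e^{\langle u,AX\rangle}\le e^{\lambda+\|u\|^2/2}\qquad\text{for all }u\in\mathcal Y.\tag{11}$$

*Then $\hat X$ also satisfies (11), and*

$$\mathbb E\|A\hat X\|^2\le\tfrac14\,\mathbb E\|AX\|^2+2\lambda.$$

*Proof.* The first claim is Jensen's inequality. For the second, write $H=AX$ and $A\hat X=g(Y)$. By the Cameron–Martin formula, the law of $(H,Y)$ has density

$$\ell(h,y)=\exp\big(\tfrac12\langle h,y\rangle-\tfrac18\|h\|^2\big)$$

with respect to the law of $(H,\xi)$. Since $H$ and $\xi$ are independent, (11) gives

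$$\mathbb E\exp\Big(\langle g(Y),H\rangle-\tfrac12\|g(Y)\|^2-\log\ell(H,Y)\Big)=\mathbb E\exp\Big(\langle g(\xi),H\rangle-\tfrac12\|g(\xi)\|^2\Big)\le e^\lambda.$$

Now $\mathbb E\langle g(Y),H\rangle=\mathbb E\|g(Y)\|^2$ and $\mathbb E\log\ell(H,Y)=\frac18\mathbb E\|H\|^2$. Jensen's inequality yields $\frac12\mathbb E\|g(Y)\|^2-\frac18\mathbb E\|H\|^2\le\lambda$. □

### 6.2 From stochastic to deterministic rates

The space $\mathcal X$ has *martingale type* $q\in[1,2]$ with constant $T\ge1$ if

$$\mathbb E\Big\|\sum_kd_k\Big\|^q\le T^q\sum_k\mathbb E\|d_k\|^q$$

for all finite sequences of bounded martingale differences. Every Banach space has this property with $q=T=1$, and every Hilbert space with $q=2$, $T=1$. For $1<s<\infty$, the spaces $L_s$ have martingale type $\min\{s,2\}$ [15]. Put

$$L=\Big\lceil\log_2\Big(2+\min\big\{\Delta/\sigma,\sqrt{2m}\,\big\}\Big)\Big\rceil.$$

**Theorem 6.4.** *Assume (2), and let $\mathcal X$ have martingale type $q$ with constant $T$. Let $\sigma>0$, $0<\eta\le1/4$ and*

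$$V>17\,TL^{1/q}\,r(\sigma)+4\,\omega_{\mathcal Y}\big(\sigma\sqrt{\log(1/\eta)}\big).\tag{12}$$

*Then there is a noise set $N$, depending on finitely many coordinates, such that $\omega_N(\sigma)\le V$ and $\mathbb P(\xi\notin N)\le\eta$ for all laws in $\mathcal P_S$. Consequently,*

$$e_{\rm sto}(\mathcal P_G,\sigma)\le e_{\rm lift}(\mathcal P_G,\sigma)\le e_{\rm lift}(\mathcal P_S,\sigma)\le58\,TL^{1/q}\,e_{\rm sto}(\mathcal P_G,\sigma).\tag{13}$$

*Proof.* Replacing $A$ by $A/\sigma$, we may assume $\sigma=1$. Put $\lambda=\log(1/\eta)>1$. We apply Corollary 4.2 to the family (3) with $\theta=\eta$, and have to exclude case (ii).

Suppose that $X_0$ is as in (ii). By symmetry,

$$\mathbb Ee^{\langle u,AX_0\rangle}=\mathbb E\cosh\langle u,AX_0\rangle\le1+\eta^{-1}\big(e^{\|u\|^2/2}-1\big)\le e^{\lambda+\|u\|^2/2}$$

for finitely supported $u$. Since $AX_0$ is bounded, this extends to all $u\in\mathcal Y$. So $X_0$ satisfies (11).

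If $m<\infty$, integrating (11) over $u\sim\mathcal N(0,\frac12I)$ gives $\mathbb Ee^{\|AX_0\|^2/4}\le2^{m/2}e^\lambda$, and hence $\mathbb E\|AX_0\|^2\le2m+4\lambda$. In all cases, therefore,

$$\mathbb E\|AX_0\|^2\le b^2+4\lambda,\qquad b=\min\{\Delta,\sqrt{2m}\}.$$

We now iterate (10). With independent Gaussian white noises $\xi^{(0)},\xi^{(1)},\dots$, define

$$Y_k=\tfrac12AX_k+\xi^{(k)},\qquad X_{k+1}=\mathbb E[X_k\mid Y_k].$$

Lemma 6.3 and induction give $\mathbb E\|AX_k\|^2\le4^{-k}b^2+4\lambda$. In particular $\mathbb E\|AX_L\|\le3\sqrt\lambda$. By (6), every $x\in M$ satisfies $\|x\|\le(1+\|Ax\|/\sqrt\lambda)\,\omega_{\mathcal Y}(\sqrt\lambda)$. Hence

$$\mathbb E\|X_L\|\le4\,\omega_{\mathcal Y}(\sqrt\lambda).\tag{14}$$

Let $\mathcal A_0$ be the $\sigma$-algebra generated by $X_0$ and all the noises. For $k\ge1$, let $\mathcal A_k$ be generated by $Y_{k-1},\xi^{(k)},\xi^{(k+1)},\dots$. These $\sigma$-algebras decrease, and $X_k$ is $\mathcal A_k$-measurable. The noises $\xi^{(k+1)},\xi^{(k+2)},\dots$ are independent of $(X_k,Y_k)$, so $\mathbb E[X_k\mid\mathcal A_{k+1}]=X_{k+1}$. Thus the increments $X_k-X_{k+1}$, read in reverse order, are martingale differences. Lemma 6.2 gives

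$$\mathbb E\|X_0-X_L\|\le T\Big(\sum_{k=0}^{L-1}\mathbb E\|X_k-X_{k+1}\|^q\Big)^{1/q}\le17\,TL^{1/q}\,r(1).\tag{15}$$

By (12), (14) and (15) we have $\mathbb E\|X_0\|<V$. This contradicts $\|X_0\|\ge V$ and proves the first assertion.

In (13) only the last inequality needs proof, and it is trivial if $e_{\rm sto}(\mathcal P_G,\sigma)\ge1/4$. Otherwise let $e_{\rm sto}(\mathcal P_G,\sigma)<\varepsilon\le1/4$ and take $\eta=\varepsilon$. Then $r(\sigma)\le\varepsilon$, and by Lemma 6.1 the right-hand side of (12) is at most $29\,TL^{1/q}\varepsilon$. Lemma 3.2 completes the proof. □

At a fixed confidence level, a single deterministic noise model serves for all noise levels.

**Corollary 6.5.** *Under the assumptions of Theorem 6.4, there is a noise set $N$, independent of $\sigma$, such that $\mathbb P(\xi\in N)\ge3/4$ for all laws in $\mathcal P_S$ and*

$$\tfrac12\,r(\sigma)\le\omega_N(\sigma)\le CT\big(\log(2\Delta/\sigma)\big)^{1/q}\,r(\sigma),\qquad0<\sigma\le\Delta.$$

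*The constant $C$ is universal.*

*Proof.* We may assume $\Delta>0$. For $k\ge0$ put $\sigma_k=2^{-k}\Delta$ and $\eta_k=2^{-k-3}$. At level $\sigma_k$ we have $L\le k+2$. Lemma 6.1 with $\eta=1/4$ and (6) give

$$0<\omega_{\mathcal Y}\big(\sigma_k\sqrt{\log(1/\eta_k)}\big)\le3\sqrt{k+3}\;r(\sigma_k).$$

Since $q\le2$, Theorem 6.4 provides noise sets $N_k$ with failure probability at most $\eta_k$ and $\omega_{N_k}(\sigma_k)\le CT(k+1)^{1/q}r(\sigma_k)$.

Let $N=\bigcap_kN_k$. Its failure probability is at most $1/4$, so Lemma 3.2 gives the lower bound. For $\sigma_{k+1}<\sigma\le\sigma_k$ we have $\omega_N(\sigma)\le\omega_{N_k}(\sigma_k)$ and, by (9), $r(\sigma_k)\le2r(\sigma)$. This gives the upper bound. □

## 7 Examples

### 7.1 A sparse problem on a tree

We construct a finite dimensional problem with $\sigma=1$ whose source set is an $\ell_1$-ball. Each basis vector corresponds to a path in a tree and has an image which is essentially the difference of two white noises. No lifted bound can tell it from zero. Under independent Gaussian noise, however, the deeper levels of the path add energy in places which reveal the earlier levels.

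Fix $J\ge1$, and put $B=2^{14}$, $D=2^{10}$ and $n_j=B^{J+j}$. We write $[n]=\{1,\dots,n\}$. A *node* of depth $j\le J$ is a sequence $(w_1,\dots,w_j)$ of labels

$$w_i\in\{-1,0,1\}^{n_i},\qquad\|w_i\|^2\ge n_i/2.$$

The ancestors of a node $v$ are its initial segments $v_0,v_1,\dots$, where $v_0$ is the root. Nodes of depth $J$ are *leaves*. There are at most $e^{3n_j}$ nodes of depth $j$. Two nodes of the same depth $i$ have *separation* $l$ if their last common ancestor has depth $i-l$.

**Lemma 7.1.** *One can assign a string $h_j(v)\in[D]^{n_j}$ to each $j\le J$ and each node $v$ of depth $1\le i<j$ so that the following holds. If $v$ and $v'$ have depth $i<j$ and separation $l$, then*

$$\#\{t\in[n_j]:\ h_j(v_p)_t=h_j(v'_p)_t\ \text{ for all }1\le p\le i\}\le4^{-l}n_j.\tag{16}$$

*Proof.* Choose all symbols independently and uniformly. The case $l=0$ is trivial, so fix $i$, $j$ and $l\ge1$. Put $i'=i-\lfloor l/2\rfloor$. The ancestors of $v$ and $v'$ at depth $i'$ have separation $\lceil l/2\rceil$, and it suffices to count agreements up to that depth.

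This count is binomial with $n_j$ trials and success probability $D^{-\lceil l/2\rceil}\le32^{-l}$. By Chernoff's bound, it exceeds $4^{-l}n_j$ with probability at most

$$(e\,8^{-l})^{4^{-l}n_j}\le e^{-4^{-l}n_j}\le e^{-7n_{i'}},$$

where we used $n_j\ge B^{l/2}n_{i'}$. There are at most $e^{6n_{i'}}$ pairs of such ancestors. Summing over $i,j,l$, the failure probability is at most $J^3e^{-B^J}<1$. □

The $j$-th data block has coordinates $(t,s_1,\dots,s_{j-1})\in[n_j]\times[D]^{j-1}$. For a node $v$ of depth $i<j$, let $I_j(v)$ be the set of coordinates with $s_p=h_j(v_p)_t$ for all $1\le p\le i$. It has $n_jD^{j-1-i}$ elements.

If $u$ has depth $j$, then $I_j(u_{j-1})$ contains exactly one coordinate for each $t$. Let $a(u)$ be the vector which carries the last label of $u$ on these coordinates and vanishes elsewhere. Thus $n_j/2\le\|a(u)\|^2\le n_j$.

The unknown is a vector $c=(c_\ell)$ indexed by the leaves, and $M_J$ is the unit ball of the $\ell_1$-norm. Let $c(v)$ and $\mu(v)$ be the sums of $c_\ell$ and $|c_\ell|$ over the leaves below $v$. The operator $A_J$ has the blocks

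$$(A_Jc)_j=\sum_{u\text{ of depth }j}c(u)\,a(u)\quad(1\le j\le J),\qquad(A_Jc)_0=c/10.$$

Block $0$ only serves to make $A_J$ injective. On $M_J$ we have $\|A_Jc\|\le2B^J$.

Finally, define

$$\|c\|_{(1)}=\max_{\text{leaves }\ell}\ \sum_{j=1}^J|c(\ell_j)|,\qquad\|c\|_{(2)}^2=\sum_{v\ne\text{root}}c(v)^2.$$

For $q\in\{1,2\}$, let $\mathcal X_J$ be the space of unknowns with the norm

$$\|c\|^2=\|c\|_{(q)}^2+B^{-2J}\|A_Jc\|^2.$$

It is a Hilbert space if $q=2$. We have $\|A_J\|\le B^J$, and the unit vector $e_\ell$ of a leaf satisfies $J^{1/q}\le\|e_\ell\|\le J+2$.

**Lemma 7.2.** *There are a standard Gaussian vector $Z$ and a random vector $Z'$, whose law is within total variation distance $0.04$ of that of $Z$, such that with probability at least $0.9$ we have $Z'=Z+A_Je_\ell$ for some leaf $\ell$.*

*Proof.* Let $\varphi$ be the standard normal density. Given a standard normal variable $\zeta$, let $\epsilon=\pm1$ with probability $\frac12\min\{1,\varphi(\zeta\pm1)/\varphi(\zeta)\}$, and let $\epsilon=0$ otherwise. This is a Metropolis step, so $\zeta+\epsilon$ is standard normal. Moreover $\mathbb P(\epsilon\ne0)=\mathbb P(|\zeta|>\frac12)>0.6$. Attach independent copies of $(\zeta,\epsilon)$ to all coordinates, and let $Z$ consist of the variables $\zeta$.

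Start at the root. Having reached the node $v_{j-1}$, let the $j$-th block of $Z'$ be $\zeta+\epsilon$ on $I_j(v_{j-1})$ and $\zeta$ elsewhere. If the variables $\epsilon$ on $I_j(v_{j-1})$ form a label, append it to obtain $v_j$. Otherwise stop, and let all remaining blocks of $Z'$ equal those of $Z$. By Hoeffding's inequality, the probability of stopping is at most $\sum_je^{-n_j/50}<0.1$. Conditionally on the variables in blocks $1,\dots,j-1$, the $j$-th block of $Z'$ is standard Gaussian.

If a leaf $\ell$ is reached, let block $0$ of $Z'$ be that of $Z$ plus $e_\ell/10$. This changes its conditional law by at most $(10\sqrt{2\pi})^{-1}<0.04$ in total variation. □

**Lemma 7.3.** *For $A_J$, $M_J$ and $\sigma=1$, the pair $(124,B^{-2J})$ is attainable for $\mathcal P_G$.*

*Proof.* Let $Y=A_Jc+\xi$ with $c\in M_J$. For a node $v$ of depth $i\ge1$, put

$$\chi(v)=\sum_{l=1}^i2^{-l}\big(\mu(v_{i-l})-\mu(v_{i-l+1})\big).$$

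The bracket is the total mass of the nodes having separation $l$ from $v$. By telescoping, every leaf $\ell$ satisfies

$$\sum_{j=1}^J\chi(\ell_j)\le1.\tag{17}$$

*Two statistics.* For a node $u$ of depth $j\ge1$, let

$$\kappa(u)=\frac{\langle(A_Jc)_j,a(u)\rangle}{\|a(u)\|^2},\qquad\hat\kappa(u)=\frac{\langle Y_j,a(u)\rangle}{\|a(u)\|^2}.$$

If $u'$ has separation $l\ge1$ from $u$, then (16), applied to their parents, gives $|\langle a(u'),a(u)\rangle|\le4^{1-l}n_j$. Therefore

$$|\kappa(u)-c(u)|\le4\chi(u).\tag{18}$$

For a node $v$ of depth $1\le i<j$, let $P$ be the restriction to $I_j(v)$ and put

$$\tau_j(v)=\frac{\|P(A_Jc)_j\|}{\sqrt{n_j}},\qquad\hat\tau_j(v)=\bigg(\frac{\|PY_j\|^2-\#I_j(v)}{n_j}\bigg)_+^{1/2}.$$

Clearly $\tau_j(v)\le1$. For every descendant $u$ of $v$ of depth $j$,

$$|\kappa(u)|/\sqrt2\le\tau_j(v)\le\mu(v)+\chi(v).\tag{19}$$

The lower bound holds because $a(u)$ is supported in $I_j(v)$. The upper bound follows from (16) and the triangle inequality.

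*A good event.* Put $k=j-i$. We use the Gaussian tail bound, and the fact that a mean of $n$ independent squared standard normal variables deviates from $1$ by more than $t\in(0,1)$ with probability at most $2e^{-nt^2/8}$. They give

$$\mathbb P\big(|\hat\tau_j(v)^2-\tau_j(v)^2|>4^{-k}\big)\le4\exp\Big(-\frac{16^{-k}n_j}{32D^{k-1}}\Big)=4e^{-32n_i}.$$

There are at most $e^{3n_i}$ nodes of depth $i$. Further, at most $J^2$ nodes other than the root have $\mu(u)\ge1/J$, and $\hat\kappa(u)-\kappa(u)$ is centred normal with variance at most $2B^{-J}$. Hence, outside an event of probability at most

$$4J^2e^{-B^J}+2J^2e^{-B^J/(4J^2)}\le B^{-2J},$$

we have

$$|\hat\tau_j(v)-\tau_j(v)|\le2^{i-j}\ \text{ for all }v,j,\qquad|\hat\kappa(u)-\kappa(u)|\le1/J\ \text{ if }\mu(u)\ge1/J.\tag{20}$$

We assume (20) from now on.

*The estimator.* For $v$ of depth $i$, let $b(v)=\max_{j>i}(\hat\tau_j(v)-2^{i-j})_+$, with $b=0$ on the leaves. By (18)–(20),

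$$\frac{|c(u)|-4\chi(u)}{\sqrt2}-2^{1-k}\le b(v)\le\mu(v)+\chi(v),\tag{21}$$

where $u$ is any descendant $k\ge1$ levels below $v$. Let $\tilde c(v)$ be the projection of $\hat\kappa(v)$ onto $[-8b(v),8b(v)]$.

Fix a path from the root to a leaf. Call a node on it *missed* if $|c(v)|>8b(v)$. A node which is not missed satisfies

$$|\tilde c(v)-c(v)|\le8\chi(v)+9/J.$$

This follows from (21) if $\mu(v)<1/J$, and from (18) and (20) otherwise. By (17), these nodes contribute a total error of at most $17$.

At a missed node the error is at most $2|c(v)|$. For $s\ge0$, consider the missed nodes with $2^{-s-1}<|c(v)|\le2^{-s}$. If there are any, let $v$ be the first of them, so that $b(v)<2^{-s-3}$. If $u$ is another of them and lies at least $s+5$ levels below $v$, then (21) gives

$$|c(u)|-4\chi(u)\le\sqrt2\,\big(2^{-s-3}+2^{-s-4}\big)\le\tfrac{3\sqrt2}{8}\,|c(u)|.$$

Hence $|c(u)|\le9\chi(u)$. At most $s+5$ nodes of this group remain. The missed nodes therefore contribute a total error of at most

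$$2\Big(9+\sum_{s\ge0}(s+5)2^{-s}\Big)=42.$$

Thus $\sum|\tilde c(v)-c(v)|\le60$ along every path. Choose, measurably, a point $\hat c\in M_J$ which minimizes the maximum over paths of $\sum|\tilde c(v)-\hat c(v)|$. Then $d=\hat c-c$ satisfies $\|d\|_{(1)}\le120$. Moreover,

$$\|d\|_{(2)}^2\le\sum_{v\ne\text{root}}|d(v)|\sum_{\ell\text{ below }v}|d_\ell|\le\|d\|_{(1)}\sum_\ell|d_\ell|\le240.$$

Since $B^{-J}\|A_Jd\|\le4$, we obtain $\|d\|\le124$ for both values of $q$. □

### 7.2 Sharpness of the logarithmic factors

**Theorem 7.4.** *Let $q\in\{1,2\}$. There are a separable Banach space $\mathcal X$, which is a Hilbert space if $q=2$, a compact injective operator $A:\mathcal X\to\ell_2$, a set $M$ satisfying (2), and noise levels $\sigma_s\to0$ such that*

$$e_{\rm sto}(\mathcal P_G,\sigma_s)\le126\sqrt{\sigma_s},\qquad e_{\rm lift}(\mathcal P_G,\sigma_s)\ge\frac{\sqrt{\sigma_s}}2\Big(\frac{\log_2(1/\sigma_s)}{56}\Big)^{1/q}.$$

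*Proof.* For integers $J_1<J_2<\dots$, put $\alpha_s=B^{-2J_s}$ and $\sigma_s=\alpha_s^2=2^{-56J_s}$. Let $\mathcal X$ be the $\ell_2$-sum of the spaces $\mathcal X_{J_s}$, and put

$$A=\bigoplus_s\alpha_sA_{J_s},\qquad M=\prod_s\alpha_sM_{J_s}.$$

On the first $s-1$ summands, the least squares solution has mean squared error $C_{s-1}\sigma^2$, where $C_{s-1}<\infty$ depends only on $J_1,\dots,J_{s-1}$. For $s\ge2$ we choose $J_s$ so large that

$$C_{s-1}\alpha_s\le1\qquad\text{and}\qquad\alpha_s(J_s+2)\le\alpha_{s-1}/2.$$

Then $M$ satisfies (2). The operator $A$ is injective, and it is compact because its finite dimensional summands have norms at most $B^{-J_s}$.

At noise level $\sigma_s$, use least squares on the summands before the $s$-th. By Chebyshev's inequality, the error there exceeds $\alpha_s$ with probability at most $C_{s-1}\alpha_s^2\le\alpha_s$. Estimate the summands after the $s$-th by zero, with error at most $\alpha_s$. If the $s$-th component of $x$ is $\alpha_sc$, its data are $\sigma_s(A_{J_s}c+\xi)$, so Lemma 7.3 applies. Altogether $(126\alpha_s,2\alpha_s)$ is attainable.

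Now suppose that (4) holds at level $\sigma_s$ for a Borel set $N$ with $\mathbb P(\xi\in N)\ge3/4$. Take $Z,Z'$ from Lemma 7.2 on the $s$-th summand, and let them equal the same independent white noise on all other summands. With probability at least $1-0.25-0.29-0.1>0$, both lie in $N$ and

$$A(\alpha_se_\ell)+\sigma_sZ=A0+\sigma_sZ'$$

for some leaf $\ell$. The solutions $\alpha_se_\ell$ and $0$ then produce the same data. Hence $2\rho\ge\alpha_s\|e_\ell\|\ge\alpha_sJ_s^{1/q}$. Since $\alpha_sJ_s^{1/q}/2\le1/4$, the lower bound follows. □

**Remark 7.5.** By (13), Gaussian white noise is least favourable in $\mathcal P_S$ up to the factor $58\,TL^{1/q}$. Since $e_{\rm lift}(\mathcal P_G,\sigma)\le4e_{\rm sto}(\mathcal P_S,\sigma)$ by (8), Theorem 7.4 shows that the order of this factor is also sharp for $q\in\{1,2\}$.

### 7.3 Source sets without symmetry

For convex sets which are not symmetric, lifting can lose a power of $\Delta/\sigma$.

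**Proposition 7.6.** *Let $n$ be large, $t=\sqrt{(\log n)/2}$, $\sigma=1$ and $\mathcal X=\mathcal Y=\mathbb R^n\times\mathbb R^n$. Put*

$$M=\Big\{(a,h):\ a_i\ge0,\ \sum_ia_i=1,\ |h_i|\le ta_i\Big\},\qquad A(a,h)=(8t^2a,h),$$

*so that $\Delta\le9t^2$. Then $(C\sqrt t,1/20)$ is attainable for $\mathcal P_S$, with a universal constant $C$, whereas $(\rho,1/4)$ is liftable for $\mathcal P_G$ only if $\rho\ge t/2$.*

*Proof.* Write $\xi=(\xi',\xi'')$ and $(\hat a,\hat h)=A^{-1}y^\sigma$. With probability at least $1-2n^{-3}$ we have $\max_i|\xi'_i|\le4t$, and hence $|\hat a_i-a_i|\le1/(2t)$ for all $i$. Keep $(\hat a_i,\hat h_i)$ if $\hat a_i\ge1/t$, and replace it by zero otherwise.

On this event the kept indices lie in the deterministic set $I=\{i:a_i\ge1/(2t)\}$, which has at most $2t$ elements. The other indices have $a_i\le3/(2t)$. The squared error is thus at most

$$\sum_{i\in I}(\xi''_i)^2+\frac1{2t}+\frac{3(1+t^2)}{2t}.$$

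Since $\mathbb E(\xi_i'')^2\le1$, Markov's inequality gives the first claim.

Let $Z$ be standard Gaussian and $Z'=Z+(0,te_i)$, with $i$ uniform on $[n]$ and independent of $Z$. The chi-square divergence of the law of $Z'$ from that of $Z$ is $(e^{t^2}-1)/n\le n^{-1/2}$. So any set of Gaussian measure at least $3/4$ contains both $Z$ and $Z'$ with positive probability. The solutions $(e_i,te_i)$ and $(e_i,0)$ then give the same data, and (4) forces $2\rho\ge t$. □

## 8 Conclusions

For linear problems with compact, convex and symmetric source sets, the best deterministic modulus of continuity determines the optimal stochastic error. Under even convex moment bounds on the noise, the lifted and the minimax Ky Fan errors agree up to a factor 4. Under Gaussian white noise they agree up to a factor of order $\log(1/\sigma)$, or $\sqrt{\log(1/\sigma)}$ for Hilbert space errors, and both orders occur. In particular, the two errors always have the same Hölder exponent.

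Our noise sets come from a separation argument and depend on the operator, the source set and the error norm. The proofs do not provide an efficient way to compute them.
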